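# Sparse and Nearly Orthonormal Balance Equations for Every Power Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sGS-HPR algorithm for DC optimal power flow (DCOPF) solves its equality subproblem in closed form by moving the network into a dense shift-factor matrix. We ask whether the nodal balance equations can instead be recombined, exactly, into equations that are both sparse and nearly orthonormal. They can, if redundant equations are allowed. For every nonzero matrix $A$ with $r$ rows and at most two nonzeros per column, and every $\varepsilon\in(0,1]$, there is a matrix $W$ such that $WA$ has the same null space as $A$, all its nonzero squared singular values lie in $[1,1+\varepsilon]$, and each of its columns has $O(\varepsilon^{-3}\log^6(2r))$ nonzeros. The bound does not depend on the entries of $A$. The main step approximates the inverse of any grounded graph Laplacian within a factor $1+\varepsilon$ by $\Phi\Phi^\top$ with one sparse factor $\Phi$. After this preprocessing, multi-period DCOPF with positive reactances admits iterations of nearly linear cost that solve no linear system. The construction is randomized, and its running time is polynomial in the dimension, $1/\varepsilon$ and the condition number. With three nonzeros per column, quadratically many nonzeros can be necessary.**

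***Index Terms*—DC optimal power flow, Halpern iteration, symmetric Gauss–Seidel decomposition, graph Laplacian, sparse approximate inverse**

## I. Introduction

### A. Background

Wang et al. [1] solve multi-period DCOPF on GPUs by combining the Halpern Peaceman–Rachford (HPR) method [2], [3] with the symmetric Gauss–Seidel (sGS) decomposition [4]. Each iteration solves two systems in $A_1A_1^\top$, where $A_1$ is the equality matrix. Their $A_1$ contains only the system-wide balance and the terminal storage conditions, so the inverse is explicit. The network enters through dense shift factors, and their largest test has about $3\times10^9$ nonzeros.

A model with one balance equation per bus is sparse, but then $A_1A_1^\top$ contains a network Laplacian. Orthonormalizing the equations makes the subproblem trivial, but generally makes them dense. This raises two questions:

i) Can the balance equations of every network be made sparse and almost orthonormal at once, without changing their solution set?

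ii) Which structure of the equations makes this possible?

### B. Previous Research

In practice, shift-factor matrices are thinned by discarding small entries, which changes the constraints [5]. An exact reformulation amounts to a sparse $\Phi$ with $\Phi\Phi^\top\approx(A_1A_1^\top)^{-1}$.

Factorized sparse approximate inverses [6] have this form, but carry no uniform guarantee on general graphs. Additive multilevel preconditioners [7] rely on a mesh hierarchy. The closest accurate result is due to Schäfer, Sullivan and Owhadi [8]. They obtain nearly linear-size Cholesky factors for Green's matrices of elliptic operators at homogeneously distributed points, with constants that depend on the dimension and the operator. Finite range decompositions [9] apply on graphs, but control the diameter of each piece rather than its number of vertices.

For arbitrary Laplacians, the inverse or a factor of it can be approximated by a *chain* of sparse matrices [10], [11]. Lee, Peng and Spielman [12] give sparse triangular factors of the matrix itself, which are applied by substitution in $O(n)$ work and $O(\log n(\log\log n)^2)$ depth. Multiplying out a chain, or inverting a triangular factor, need not preserve sparsity. We know of no earlier result that attains accuracy $1+\varepsilon$ with a single nearly linear-size factor of the inverse on every weighted graph.

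### C. Contributions

i) **Factorization**: Every grounded Laplacian $M$ of order $n$ satisfies $M^{-1}\preceq\Phi\Phi^\top\preceq(1+\varepsilon)M^{-1}$ for some $\Phi$ with $O(\varepsilon^{-3}\log^6(2n))$ nonzeros per row (Theorem 1). For fixed $\varepsilon$, applying it takes depth $O(\log n)$. This improves the depth in [12], with polylogarithmically more work.

ii) **Formulation**: Every consistent system with at most two nonzeros per column has an equivalent sparse, nearly orthonormal form (Theorem 2). This covers nodal balance with lossy storage. The statement fails for three nonzeros per column (Theorem 5).

iii) **Algorithm**: For such equality constraints, the linear solves of sGS-HPR can be removed at an additive cost proportional to $\varepsilon$ in the squared initial distance (Theorem 3). DCOPF admits an $O(1/k)$ residual bound with an absolute constant and nearly linear work per iteration, after preprocessing (Theorem 4).

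The proof borrows several tools. The passage from a Faber–Krahn inequality to a trace bound follows [13] and is related to [14]. Greedy elimination and level sets of harmonic functions were used in [15]. The final sampling follows [16], and the averaging uses multiplicative weights [17]. The new step is to derive the smoothing operators from energy-minimizing partitions of unity, which allows the resulting columns to be sparsified without bias.

Section II gives the model, Section III the factorization, Section IV its algorithmic consequences, and Section V the obstruction.

*Notation.* Products, squares, positive parts and inequalities of vectors are entrywise, and $\preceq$ is the Loewner order. For a weight vector $\mu$, write $\mu(u)=\mu^\top u$ and $\mu(S)=\sum_{y\in S}\mu_y$. The projection onto a convex set $C$ is $\Pi_C$, and $\Pi_A$ is the orthogonal projector onto the row space of a matrix $A$. The condition number is the ratio of the extreme nonzero singular values. Constants in $O(\cdot)$ are absolute. Running times count exact real operations, including square roots, logarithms and uniform random draws.

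## II. Mathematical Model Formulation

### A. Operational Constraints

Consider the model of [1] on a connected network with bus–line incidence matrix $B$ and a positive diagonal reactance matrix $X_{\rm L}$. Introduce line flows $f(t)$, stored energies $E_i(t)$, ramp increments $d_i(t)$ and reserve slacks. The equations form three families:

$$p_{\rm G}(t)+p_{\rm RG}(t)+p^{\rm dc}(t)-p^{\rm ch}(t)-Bf(t)=P_{\rm D}(t),\qquad E_i(t)-E_i(t-1)=\big(\eta_i^{\rm ch}p_i^{\rm ch}(t)-p_i^{\rm dc}(t)/\eta_i^{\rm dc}\big)\Delta t, \tag{1}$$

$$p_{{\rm G},i}(t)-p_{{\rm G},i}(t-1)=d_i(t), \tag{2}$$

$$p_{{\rm G},i}+ru_i+s_i^{\rm u}=\bar P_{{\rm G},i},\quad p_{{\rm G},i}-rd_i-s_i^{\rm d}=\underline P_{{\rm G},i},\quad \sum_iru_i-s^{\rm U}=SRU,\quad \sum_ird_i-s^{\rm D}=SRD, \tag{3}$$

where (3) holds in each period. The voltage law is

$$f(t)\in\operatorname{range}(X_{\rm L}^{-1}B^\top). \tag{4}$$

Every other constraint is a bound on one variable. Within each of (1)–(3), a variable occurs in at most two equations. This remains true under any positive rescaling of the variables, and we fix an arbitrary one.

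Let $\mathcal V_1,\mathcal V_2,\mathcal V_3,\mathcal V_0$ be the affine sets defined by (1), (2), (3), (4), and let $C$ be the box. The problem is

$$\min\{\langle c,u\rangle:\ u\in C\cap\mathcal V_0\cap\mathcal V_1\cap\mathcal V_2\cap\mathcal V_3\}. \tag{5}$$

With $T$ periods, $N_L$ lines, $N_G$ generators, $N_{RG}$ renewable units and $N_{ESS}$ storage units, it has $N=O(T(N_L+N_G+N_{RG}+N_{ESS}))$ variables. For price vectors $g=(g_0,\dots,g_3)$ with $g_i$ normal to $\mathcal V_i$, define

$$\operatorname{Res}(u,g)^2=\sum_{i=0}^3\operatorname{dist}(u,\mathcal V_i)^2+\Big\|u-\Pi_C\Big(u-c+\sum_{i=0}^3g_i\Big)\Big\|^2. \tag{6}$$

This residual vanishes exactly at Karush–Kuhn–Tucker (KKT) points. It does not depend on the equations chosen to describe each $\mathcal V_i$.

### B. The Compact Form and the HPR Bound

Consider the linear program

$$\min\{\langle c,x\rangle:\ A_1x=b_1,\ A_2x\ge b_2,\ x\in C\}, \tag{7}$$

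where the box may be unbounded. Put $A=[A_1;A_2]$, $b=[b_1;b_2]$ and $D=\{(y_1,y_2):y_2\ge0\}$. The KKT residual of $w=(y,z,x)$ is

$$\mathcal R(w)=\big(y-\Pi_D(y-Ax+b),\ x-\Pi_C(x-z),\ c-A^\top y-z\big).$$

We use the following result of [2], [3]; see also [1, Appendix E]. Run HPR [1, Algorithm 1] from $w^0=0$, with penalty $\sigma>0$ and proximal matrix $\mathcal T_1\succeq0$ such that $\mathcal T_1+AA^\top\succ0$. For every KKT point $(y^*,z^*,x^*)$,

$$\|\mathcal R(\bar w^{k+1})\|\le\frac{\sigma(\|A\|+\|\mathcal T_1\|^{1/2})+1}{\sqrt\sigma}\,\frac{R_0}{k+1},\qquad R_0^2=\sigma\|y^*\|_{\mathcal T_1}^2+\frac{\|x^*+\sigma A^\top y^*\|^2}{\sigma}. \tag{8}$$

## III. The Sparse Factorization

In this section and the Appendix, $x,y,z$ are coordinate indices. A *grounded Laplacian* is a symmetric positive definite $M\in\mathbb R^{n\times n}$ with $c_{yz}:=-M_{yz}\ge0$ for $y\ne z$ and $M\mathbf 1\ge0$. Its inverse is entrywise nonnegative. Define the energy and the flux of a vector by

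$$\mathcal E(u)=u^\top Mu=\sum_{y<z}c_{yz}(u_y-u_z)^2+\sum_y(M\mathbf 1)_yu_y^2,\qquad \mathcal F(u)=\mathbf 1^\top(Mu)_+. \tag{9}$$

Columns will eventually be sampled in proportion to their energy, so we must control energy times support size. A natural column has a peak of high energy and a wide tail. Separating the two loses their cross terms, which cannot be afforded at accuracy $1+\varepsilon$. We therefore keep them together and replace the tail by a few random pieces. The decomposition must be chosen so that cutting out these pieces costs little energy.

Fix a probability vector $\mu\ge\mathbf 1/(2n)$ and set

$$J=\lceil\log_2n\rceil+2,\qquad V_j=2^{j-J},\qquad \Omega_j=\{y:\mu_y\le V_j\},\qquad 0\le j\le J.$$

Call $\psi$ *$j$-small* if $\psi\ge0$ and $\mu(\operatorname{supp}\psi)\le V_j$. Such a vector is supported in $\Omega_j$.

### A. Partitions of Minimum Energy

The first proposition gives one weight $\nu_j$ with two roles. It bounds the cost of cutting from above, and the energy of small vectors from below. The proof is in ***Appendix A***.

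**Proposition 1.** *For $1\le j\le J$, there are a vector $\nu_j\ge0$ supported in $\Omega_j$ and a finite measure $\omega_j$ on $j$-small vectors $\chi\le\mathbf 1$ such that:*

*(a) $\int\chi_y\,d\omega_j=1$ and $\omega_j\{\chi_y>0\}=2$ for all $y\in\Omega_j$;*

*(b) $\int\mathcal E(\chi\psi)\,d\omega_j\le2\mathcal E(\psi)+6\nu_j(\psi^2)$ for all $\psi$ supported in $\Omega_j$;*

*(c) $\mathcal E(\psi)\ge\nu_j(\psi^2)$ for all $j$-small $\psi$.*

### B. An Exact Decomposition

Smoothing with these weights splits $M^{-1}$ by volume. The proof is in ***Appendix B***.

**Proposition 2.** *There are finite families of vectors $\mathcal D_1,\dots,\mathcal D_J,\mathcal D_*$ whose outer products $qq^\top$ sum to $M^{-1}$, with $\sum_{q\in\mathcal D_*}\mathcal E(q)\le4$. The members of $\mathcal D_j$ are nonzero, nonnegative and supported in $\Omega_j$, and*

$$\sum_{q\in\mathcal D_j}\mathcal E(q)\le\frac8{V_j},\qquad \sum_{q\in\mathcal D_j}\mu(q)\nu_j(q)\le4J^3,\qquad \sum_{q\in\mathcal D_j}\mu(q)\mathcal F(q)\le J^2. \tag{10}$$

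### C. Unbiased Rounding

**Proposition 3.** *For $K\ge1$ and $q\in\mathcal D_j$, there is a finite measure $\Lambda_q$ on $j$-small vectors such that $\int\xi\,d\Lambda_q=q$ and*

$$\int\mu(\operatorname{supp}\xi)\,d\Lambda_q\le10KV_j,\qquad s(q):=\int\mathcal E(\xi)\,d\Lambda_q\le\frac{\mu(q)\big(2J\mathcal F(q)+6\nu_j(q)\big)}{KV_j}. \tag{11}$$

*Proof:* Put $t_i=2^i\mu(q)$ for $0\le i<J$. Then $q\le2n\mu(q)\le t_{J-1}$. Hence $q$ is the sum of the slices $\psi_0=\min(q,t_0)$ and $\psi_i=\min(q,t_i)-\min(q,t_{i-1})$.

Each slice is a nondecreasing 1-Lipschitz function of $q$ that vanishes at zero, and $0\le\psi_i\le t_i$. By (9) and a geometric sum,

$$\mathcal E(\psi_i)\le\psi_i^\top Mq\le t_i\mathcal F(q),\qquad \nu_j(\psi_i^2)\le t_i\nu_j(\psi_i),\qquad \sum_it_i\mathbf 1_{\{\psi_i>0\}}\le\mu(q)+4q.$$

Set $\rho=KV_j/\mu(q)$. Let $\Lambda_q$ be the sum over $i$ of the images of $\rho t_i\,\omega_j$ under $\chi\mapsto\chi\psi_i/(\rho t_i)$. Proposition 1(a) gives $\int\xi\,d\Lambda_q=q$ and

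$$\int\mu(\operatorname{supp}\xi)\,d\Lambda_q=2\rho\sum_it_i\,\mu(\operatorname{supp}\psi_i)\le10KV_j.$$

Proposition 1(b) gives $s(q)\le\rho^{-1}\sum_i\big(2\mathcal F(q)+6\nu_j(\psi_i)\big)$, which is the second bound. ■

### D. The Main Results

**Theorem 1.** *Let $M$ be a grounded Laplacian of order $n$, and let $0<\varepsilon\le1$. There is a matrix $\Phi$ with $O(\varepsilon^{-2}n\log(2n))$ columns and $O(\varepsilon^{-3}\log^6(2n))$ nonzeros in every row such that*

$$M^{-1}\preceq\Phi\Phi^\top\preceq(1+\varepsilon)M^{-1}.$$

*It can be found in expected time polynomial in $n$, $1/\varepsilon$ and the condition number of $M$.*

*Proof:* The running time is treated in ***Appendix C***. Set $\delta=\varepsilon/5$ and $K=624J^4/\delta$.

*1) Rounding for a fixed $\mu$.* For $q\in\mathcal D_j$, let $\hat q$ be the sum of the points of a Poisson process with intensity $\Lambda_q$. We use the second-moment formula and the Mecke equation [18]. They state that, for $h\ge0$,

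$$\mathbb E\,\hat q\hat q^\top=qq^\top+\int\xi\xi^\top d\Lambda_q,\qquad \mathbb E\sum_{\text{points }\xi}h(\xi,\hat q)=\int\mathbb E\,h(\xi,\hat q+\xi)\,d\Lambda_q.$$

Let $\alpha$ be the sum of the laws of all $\hat q$ and of unit masses at the members of $\mathcal D_*$. Let $\beta=\sum_q\Lambda_q$. Then

$$\int\varphi\varphi^\top d\alpha=M^{-1}+\int\xi\xi^\top d\beta. \tag{12}$$

Define the loads

$$a_y=4+2\sum_j\sum_{q\in\mathcal D_j}\int_{\{\xi_y>0\}}\big(\mathcal E(q)+s(q)+\mathcal E(\xi)\big)\,d\Lambda_q,\qquad b_y=\int_{\{\xi_y>0\}}\mathcal E(\xi)\,d\beta.$$

The indicator of $\hat q_y\ne0$ is at most the number of points with $\xi_y>0$. The Mecke equation and $\mathcal E(\hat q+\xi)\le2\mathcal E(\hat q)+2\mathcal E(\xi)$ therefore give

$$\int_{\{\varphi_y\ne0\}}\mathcal E(\varphi)\,d\alpha\le a_y. \tag{13}$$

By (10) and (11), $\sum_{q\in\mathcal D_j}s(q)\le26J^3/(KV_j)$. Since every point at level $j$ is $j$-small,

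$$\mu(b)\le\frac{26J^4}K=\frac\delta{24},\qquad \mu(a)\le4+160KJ+520J^4+\frac{52J^4}K\le161KJ.$$

Thus $w=a/(161KJ)+24b/\delta$ satisfies $\mu(w)\le2$.

*2) Making the loads uniform.* Start from $p=\mathbf 1$ and perform $L=\lceil n\ln(2n)\rceil$ rounds. In each round, apply step 1 with $\mu=\frac12(p/\|p\|_1+\mathbf 1/n)$, and multiply each $p_y$ by $1+w_y/(4n)$.

We have $0\le w_y\le4n$ and $p^\top w\le4\|p\|_1$. Summing over the rounds in the exponent, the final weights satisfy

$$2^{\sum w_y/(4n)}\le p_y\le ne^{L/n}\le e^{2L/n}.$$

So the average of each $w_y$ is at most $8/\ln2<12$. Replace $\alpha,\beta,a,b$ by their averages. Then (12) and (13) still hold, and $a_y\le1932KJ$ and $b_y\le\delta/2$ for every $y$.

*3) Bounding the noise.* By Cauchy–Schwarz, $(\xi^\top Mu)^2$ is at most $\mathcal E(\xi)$ times the sum of those terms of $\mathcal E(u)$ that involve an index in $\operatorname{supp}\xi$. Each term involves at most two indices, so $\int(\xi^\top Mu)^2d\beta\le\delta\,\mathcal E(u)$. With (12),

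$$M^{-1}\preceq\int\varphi\varphi^\top d\alpha\preceq(1+\delta)M^{-1}. \tag{14}$$

*4) Sampling.* By (14), $\Gamma=\int\mathcal E\,d\alpha$ lies in $[n,2n]$. Draw $\ell=\lceil6n\delta^{-2}\ln(4n)\rceil$ independent vectors from the law $\mathcal E\,d\alpha/\Gamma$, and rescale each to energy $\Gamma/\ell$. Let them be the columns of $\Psi$. Then $\mathbb E\,\Psi\Psi^\top$ is the middle term of (14).

The summands of $M^{1/2}\Psi\Psi^\top M^{1/2}$ are independent and positive semidefinite, with norm $\Gamma/\ell$. By the matrix Chernoff bound [19, Theorem 1.1], each side of

$$(1-\delta)M^{-1}\preceq\Psi\Psi^\top\preceq(1+\delta)^2M^{-1}$$

fails with probability at most $n\exp(-\delta^2\ell/(3\Gamma))\le1/4$.

By (13), the number of nonzeros in a row is binomial with mean at most $\bar m=1932KJ\ell/n=O(J^6/\delta^3)$. It exceeds $2\bar m$ with probability at most $e^{-\bar m/3}\le1/(4n)$. All requirements therefore hold with probability at least $1/4$. Take $\Phi=\Psi/\sqrt{1-\delta}$ and note that $(1+\delta)^2/(1-\delta)\le1+\varepsilon$. ■

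The next reduction combines the diagonal scaling of [20] with Gremban's double cover [21].

**Theorem 2.** *Let $A\ne0$ have $r$ rows and at most two nonzeros per column, and let $0<\varepsilon\le1$. There is a matrix $W$ with $O(\varepsilon^{-2}r\log(2r))$ rows such that every column of $WA$ has $O(\varepsilon^{-3}\log^6(2r))$ nonzeros and*

$$\Pi_A\preceq(WA)^\top(WA)\preceq(1+\varepsilon)\Pi_A. \tag{15}$$

*In particular, a consistent system $Au=b$ is equivalent to $WAu=Wb$. The matrix $W$ can be found in expected time polynomial in the size of $A$, its condition number and $1/\varepsilon$.*

*Proof:* Let $\varepsilon'=\varepsilon/3$, and let $\theta$ be $\varepsilon'$ times the smallest positive eigenvalue of $AA^\top$. Put $H=AA^\top+\theta I$. Let $H^c$ have the same diagonal as $H$ and off-diagonal entries $-|H_{yz}|$.

A column of $A$ with entries $a_y,a_z$, possibly zero, yields the square $(|a_yu_y|-|a_zu_z|)^2$. By the triangle inequality, $u^\top H^cu$ is at least $\theta\|u\|^2$ plus the sum of these squares. Thus $H^c\succeq\theta I$, its inverse is nonnegative, and $d=(H^c)^{-1}\mathbf 1>0$. Define

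$$\hat H=\frac12\begin{bmatrix}H^c+H&H^c-H\\H^c-H&H^c+H\end{bmatrix},\qquad \Delta=\operatorname{diag}(d,d),\qquad M=\Delta\hat H\Delta.$$

The matrix $\hat H$ has nonpositive off-diagonal entries, is orthogonally similar to $\operatorname{diag}(H^c,H)$, and maps $(d,d)$ to $\mathbf 1$. Hence $M$ is a grounded Laplacian. With $U=[I,-I]\Delta/\sqrt2$, we have $UM^{-1}U^\top=H^{-1}$.

Take $\Phi$ from Theorem 1 with accuracy $\varepsilon'$, and set $W=\sqrt{1+\varepsilon'}\,\Phi^\top U^\top$. Then (15) follows from $\Pi_A/(1+\varepsilon')\preceq A^\top H^{-1}A\preceq\Pi_A$. Each column of $WA$ combines at most four rows of $\Phi$. Finally, $1/H_{yy}\le d_y\le\sqrt r/\theta$, so the condition number of $M$ is polynomial in the stated quantities. ■

## IV. Implementation Without Linear Solves

### A. The $y_1$-Update

Let $A_2\neq0$ and $\mathcal S_2=\|A_2\|^2I-A_2A_2^\top$. When $A_1$ has full row rank, the sGS-HPR algorithm of [1] is HPR with

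$$\mathcal T_1=\operatorname{diag}\big(0,\ \mathcal S_2+A_2\Pi_{A_1}A_2^\top\big). \tag{16}$$

Suppose that $A_1$ has at most two nonzeros per column. Using Theorem 2, replace $(A_1,b_1)$ by $(\tilde A,\tilde b)=(WA_1,Wb_1)$. Replace both linear solves by

$$y_1=y_1^k+\frac{\tilde b-\tilde A\big(\bar x^{k+1}+\sigma(\tilde A^\top y_1^k+A_2^\top y_2+\bar z^{k+1}-c)\big)}{\sigma(1+\varepsilon)}, \tag{17}$$

with $y_2=y_2^k$ in the first and $y_2=\bar y_2^{k+1}$ in the second.

**Theorem 3.** *Under these assumptions, let $(y^*,z^*,x^*)$ be a KKT point of (7), and let $R_0$ be given by (8) and (16). The modified method is HPR for the reformulated problem, and satisfies (8) for that problem with a constant $\tilde R_0$ such that*

$$\tilde R_0^2\le R_0^2+\sigma\varepsilon\|A_1^\top y_1^*\|^2.$$

*Proof:* Formula (17) solves the $y_1$-subproblem with the added term $\frac\sigma2\|y_1-y_1^k\|^2_{\mathcal S_1}$, where $\mathcal S_1=(1+\varepsilon)I-\tilde A\tilde A^\top\succeq0$.

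By the sGS theorem [4], the sweep $y_1,y_2,y_1$ for a quadratic with Hessian $\sigma\mathcal H$, positive definite diagonal blocks and a nonsmooth term in $y_2$ equals one joint minimization. Its additional proximal matrix is $\operatorname{diag}(0,\mathcal H_{21}\mathcal H_{11}^{-1}\mathcal H_{12})$, and its total Hessian is positive definite. Here $\mathcal H_{11}=(1+\varepsilon)I$, so the method is HPR with

$$\tilde{\mathcal T}_1=\operatorname{diag}\Big(\mathcal S_1,\ \mathcal S_2+\frac{A_2\tilde A^\top\tilde AA_2^\top}{1+\varepsilon}\Big).$$

By (15), the second block is dominated by that of (16).

Let $\tilde y$ be the least-norm solution of $\tilde A^\top\tilde y=A_1^\top y_1^*$. Replacing $y_1^*$ by $\tilde y$ gives a KKT point of the new problem and leaves the second term of $R_0^2$ unchanged. Since $\|\tilde y\|\le\|A_1^\top y_1^*\|$, we get $\|\tilde y\|^2_{\mathcal S_1}\le\varepsilon\|A_1^\top y_1^*\|^2$. ■

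### B. Computational Complexity Analysis

**Theorem 4.** *Let $(u^*,g^*)$ be a KKT point of (5). Problem (5) has an exact reformulation, with auxiliary variables and $O(N\log^6(2N))$ nonzeros, on which HPR produces pairs satisfying*

$$\operatorname{Res}(u^k,g^k)\le\frac{26(\|u^*\|+\|g^*\|)}k,\qquad k\ge1.$$

*Once the reformulation is built, an iteration takes $O(N\log^6(2N))$ operations and depth $O(\log(2N))$, and solves no linear system.*

*Proof:* Apply Theorem 2 with $\varepsilon=1$ to write $\mathcal V_i=\{u:S_iu=e_i\}$ for $i=1,2,3$. Condition (4) places the flow part $f$ of $u$ in the row space of a matrix with two nonzeros per column. Theorem 2 supplies $S_0$ with the same row space, so (4) becomes $f-S_0^\top\zeta=0$ with $\zeta$ free.

The resulting equality matrix satisfies $\|A\|^2\le2+2+2+3=9$. Take $\mathcal T_1=9I-AA^\top$ and $\sigma=1/3$. Every step then consists of sparse products, vector operations and a box projection.

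Choose least-norm solutions of $S_0^\top\zeta^*=f^*$ and $S_i^\top y_i^*=g_i^*$, and let $y_0^*$ be the flow part of $g_0^*$. This gives a KKT point with $\|x^*\|\le\sqrt2\|u^*\|$ and $\|y^*\|\le\|g^*\|$. Expanding $R_0^2$ gives $R_0\le\sqrt3(\|x^*\|+\|y^*\|)$. By (8),

$$\|\mathcal R(\bar w^k)\|\le9\big(\sqrt2\|u^*\|+\|g^*\|\big)/k.$$

At an iterate, set $g_i=S_i^\top y_i$ for $i\ge1$, and let $g_0$ be the projection of $y_0$ onto $\ker S_0$, padded by zeros. By (15), the distances in (6) are bounded by the corresponding parts of the first block of $\mathcal R$.

Also $\|y_0-g_0\|\le\|S_0y_0\|$, and $S_0y_0$ is the sum of the $\zeta$-parts of the other two blocks of $\mathcal R$. Since $\Pi_C$ is nonexpansive, the last norm in (6) is at most the sum of the norms of the $u$-parts and $\zeta$-parts of those two blocks. Hence $\operatorname{Res}\le2\|\mathcal R\|$, and $18\sqrt2<26$. ■

**Remark 1.** *The reformulated matrix does not depend on loads, costs or operating limits, so it can be reused. An iteration in [1] costs $O(TN_L(N_G+N_{RG}+N_{ESS}))$, and its rate constant contains the norm of the shift-factor matrix. The residuals of the two formulations differ, however, and our sparsity constants are large. We claim no speedup on the test systems of [1].*

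## V. Three Nonzeros per Column

**Theorem 5.** *There is $c_0>0$ such that, for infinitely many $N$ and every $\kappa\ge1$, some matrix $A$ with $N$ columns and at most three nonzeros per column has the following property. Every matrix $S$ with the same row space and condition number at most $\kappa$ has at least $c_0N^2$ nonzeros.*

*Proof:* By [22], there is $\gamma>0$ such that, for infinitely many $p$, some $(p/2)\times p$ binary matrix with six ones per row has no nonzero binary null vector of weight below $\gamma p$. Columns that are independent modulo 2 are independent over $\mathbb R$, so the same holds for real null vectors.

Split each equation into four three-term equations by introducing three partial sums. This gives a matrix $H$ with $2p$ rows and $r=5p/2$ columns. Its kernel has dimension at least $p/2$, and each nonzero kernel vector has at least $\gamma p$ nonzeros. By compactness, there is $h>0$ with $\|Hv\|\ge h\|v\|$ whenever $v$ has fewer than $\gamma p$ nonzeros.

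Take $A=[I_r,\ tH^\top]$ with $t>\kappa\sqrt r/h$, so that $N=9p/2$. Each row of $S$ has the form $(v,tHv)$. Call it dense if $v$ has at least $\gamma p$ nonzeros.

Suppose that fewer than $p/2$ rows are dense. Then some unit vector $v_0\in\ker H$ is orthogonal to all their first parts. The vector $(v_0,0)$ lies in the row space, and

$$\|S(v_0,0)\|^2\le\frac{\|S\|_F^2}{t^2h^2}\le\frac{r\|S\|^2}{t^2h^2}<\frac{\|S\|^2}{\kappa^2}.$$

This contradicts the bound on the condition number. So $S$ has at least $\gamma p^2/2$ nonzeros. ■

## VI. Conclusion

The balance equations of any network, including lossy storage, have an exact sparse description that is arbitrarily close to orthonormal on its row space. Having two nonzeros per column suffices for this, while three do not. It remains open to find the best powers of $\log n$ and $1/\varepsilon$, and to construct the factor in nearly linear time.

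## Appendix

### Appendix A: Proof of Proposition 1

If $\Omega_j$ is empty, take $\nu_j=0$ and $\omega_j=0$. Otherwise consider the matrices $X=\sum_e\eta_e\eta_e^\top$, with finitely many $j$-small $\eta_e$, that satisfy $X_{yy}=1$ on $\Omega_j$. Coordinate vectors give one such matrix. The set is compact, because it is a closed subset of $|\Omega_j|$ times the convex hull of $\{\eta\eta^\top:\eta\text{ is }j\text{-small},\ \|\eta\|=1\}$.

Choose $X$ minimizing $\operatorname{tr}(MX)$. For $y\in\Omega_j$, set

$$\nu_{j,y}=(MX)_{yy}=(M\mathbf 1)_y+\sum_{z\ne y}c_{yz}(1-X_{yz})\ge0. \tag{18}$$

For a $j$-small $\psi$ and $t\ge0$, the matrix

$$X_t=D_t(X+t\psi\psi^\top)D_t,\qquad D_t=\operatorname{diag}(\mathbf 1+t\psi^2)^{-1/2}, \tag{19}$$

is feasible. The derivative of $\operatorname{tr}(MX_t)$ at zero is $\mathcal E(\psi)-\nu_j(\psi^2)$. It is nonnegative by minimality, which proves (c).

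Let $\vartheta(s)=\min\{1,(s-1)_+\}$. Define $\omega_j$ by giving the vector $\chi=\vartheta(\eta_e/u)$ the weight $4u\,du$, for each $e$ and $0<u<\max\eta_e$. Its total mass is at most $2n$. For $s\ge0$,

$$\int_0^\infty\vartheta(s/u)\,4u\,du=s^2,\qquad \int_0^s4u\,du=2s^2.$$

Summing over $e$ proves (a).

Next, $\vartheta(s/u)-\vartheta(s'/u)=\int_{s'}^su^{-1}\mathbf 1_{\{u<t<2u\}}\,dt$. For each $t>0$, the integrand has squared norm $4\ln2<3$ in $L^2(4u\,du)$. For $y,z\in\Omega_j$, Minkowski's inequality gives

$$\int(\chi_y-\chi_z)^2d\omega_j\le3\sum_e(\eta_{e,y}-\eta_{e,z})^2=6(1-X_{yz}).$$

Because $0\le\chi\le\mathbf 1$,

$$(\chi_y\psi_y-\chi_z\psi_z)^2\le(\chi_y+\chi_z)(\psi_y-\psi_z)^2+(\psi_y^2+\psi_z^2)(\chi_y-\chi_z)^2.$$

Multiply by $c_{yz}$, integrate, and sum over pairs in $\Omega_j$. The remaining terms of $\mathcal E(\chi\psi)$ are nonnegative multiples of $\chi_y^2\psi_y^2$, whose integral is at most $\psi_y^2$. Together with (18), this proves (b). ■

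### Appendix B: Proof of Proposition 2

*1) Smoothers.* Let $m_j=\frac1{2J}\sum_{i\ge j}\nu_i$ on $\Omega_j$, and $m_j=0$ elsewhere. Then $\nu_j\le2Jm_j$, and $m_j\le m_i$ on $\Omega_i$ for $i\le j$. Proposition 1(c) implies

$$\mathcal E(\psi)\ge m_j(\psi^2)\quad\text{for every }j\text{-small }\psi. \tag{20}$$

Let $N_j$ be the principal submatrix of $M+\operatorname{diag}(m_j)$ on $\Omega_j$. Let $G_j\ge0$ be its inverse, padded by zeros. Since $N_j\mathbf 1\ge m_j$ on $\Omega_j$, we have $G_jm_j\le\mathbf 1$. Put

$$Z_j=G_j\operatorname{diag}(m_j),\qquad P_j=I-G_jM.$$

The rows of $P_j$ outside $\Omega_j$ are those of $I$. Its principal block on $\Omega_j$ is that of $Z_j$, and its remaining block is nonnegative. Thus

$$P_j\ge0,\qquad P_j\mathbf 1\le\mathbf 1,\qquad MP_j=P_j^\top M.$$

From $G_jMG_j=G_j-Z_jG_j\preceq G_j$, the symmetric matrix $M^{1/2}P_jM^{-1/2}$ has spectrum in $[0,1]$. The same identity gives

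$$M^{-1}-P_jM^{-1}P_j^\top=G_j+G_j\operatorname{diag}(m_j)G_j. \tag{21}$$

*2) A trace bound.* Omit the index $j$. For $u\ge0$, put $\tau=\mu(u)/V$. By Markov's inequality, $(u-\tau)_+$ is $j$-small. Truncation does not increase energy, so (20) gives

$$\mathcal E(u)\ge m\big((u-\tau)_+^2\big)\ge m(u^2)-2\mu(u)m(u)/V. \tag{22}$$

For $1\le i\le J$, apply this to the columns $u$ of $Z^{i-1}G\operatorname{diag}(m)^{1/2}$. Their outer products sum to $Z^{2i-1}G$. Therefore

$$\sum_um(u^2)=\operatorname{tr}Z^{2i},\qquad \sum_u\big(\mathcal E(u)+m(u^2)\big)=\operatorname{tr}Z^{2i-1},\qquad \sum_u\mu(u)m(u)=\mu^\top Z^{2i-1}Gm\le1.$$

It follows that $\operatorname{tr}Z^{2i}\le\frac12\operatorname{tr}Z^{2i-1}+1/V\le\frac12\operatorname{tr}Z^{2i-2}+1/V$. Iterating gives $\operatorname{tr}Z^{2J}\le2^{-J}n+2/V$. At most $1/V$ indices lie outside $\Omega$, and so

$$\operatorname{tr}P_j^{2J}\le4/V_j. \tag{23}$$

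*3) Telescoping.* Let $Q_0=I$ and $Q_l=Q_{l-1}P_{\lceil l/J\rceil}$ for $1\le l\le J^2$. We say that step $l$ belongs to stage $j=\lceil l/J\rceil$. By (21),

$$M^{-1}=\sum_{l=1}^{J^2}Y_l+Q_{J^2}M^{-1}Q_{J^2}^\top,\qquad Y_l=Q_{l-1}\big(G_j+G_j\operatorname{diag}(m_j)G_j\big)Q_{l-1}^\top\ge0.$$

After stage $j$, the remainder has total energy $\|M^{1/2}Q_{jJ}M^{-1/2}\|_F^2$. All factors of this product are contractions, so (23) bounds it by $4/V_j$. The same bound holds for $j=0$, where the energy is $n$.

Hence stage $j$ has total energy $\sum_l\operatorname{tr}(MY_l)\le4/V_{j-1}=8/V_j$. Let $\mathcal D_*$ consist of the columns of $Q_{J^2}M^{-1/2}$, whose total energy is at most 4.

*4) The cutting cost.* Since $M^{-1}P_i^\top=P_iM^{-1}$, the sum $\sum_{l\le jJ}Y_l$ equals $(I-\hat P)M^{-1}$, where $\hat P$ is a product of $2jJ$ matrices $P_i$ with $i\le j$.

Telescope $I-\hat P$ and use $(I-P_i)M^{-1}=G_i$. This gives $2jJ$ terms, each a nonnegative substochastic matrix times some $G_i$ with $i\le j$. Moreover, $G_im_j\le G_im_i\le\mathbf 1$. As every $Y_l$ is entrywise nonnegative,

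$$\sum_{l\text{ in stage }j}\mu^\top Y_l\nu_j\le2J\sum_{l\le jJ}\mu^\top Y_lm_j\le4J^3. \tag{24}$$

*5) Columns of small flux.* Fix a step $l$ of stage $j$. Put $\tilde\mu=Q_{l-1}^\top\mu$, which has total mass at most 1.

For $x\in S\subseteq\Omega_j$, let $h_{S,x}$ be supported in $\Omega_j$, equal 1 at $x$ and 0 on $S\setminus\{x\}$, and satisfy $N_jh_{S,x}=0$ on $\Omega_j\setminus S$. By the maximum principle, $h_{S,x}\ge0$ and $\sum_{x\in S}h_{S,x}\le\mathbf 1$. Starting from $S=\Omega_j$, repeatedly choose $x$ with $\tilde\mu(h_{S,x})\le1/|S|$, record $h=h_{S,x}$, and delete $x$ from $S$.

The recorded vectors are $N_j$-orthogonal. Indeed, $N_jh'$ for a later vector $h'$ is supported where $h$ vanishes. Hence $G_j=\sum_hhh^\top/d_h$, where $d_h=h^\top N_jh=(N_jh)_x$. Also $Mh\le d_he_x$, with $e_x$ the coordinate vector, so $\mathcal F(h)\le d_h$.

The matrix $G_j\operatorname{diag}(m_j)G_j$ is the sum of the outer products of the vectors $\sqrt{m_{j,x}}\,G_je_x$, and $MG_je_x\le e_x$. Let $v$ range over these vectors and the vectors $h/\sqrt{d_h}$. Then

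$$\sum_v\tilde\mu(v)\mathcal F(v)\le\tilde\mu^\top G_jm_j+\sum_{i=1}^n\frac1i\le J.$$

Put the nonzero vectors $q=Q_{l-1}v$ into $\mathcal D_j$. They are nonnegative, are supported in $\Omega_j$, and have outer products summing to $Y_l$. Steps 3 and 4 now give the first two bounds in (10).

Finally, $\mu(q)=\tilde\mu(v)$. The inequality $MP_iv=P_i^\top Mv\le P_i^\top(Mv)_+$ shows that no $P_i$ increases the flux, so $\mathcal F(q)\le\mathcal F(v)$. Summing over the $J$ steps of the stage gives the third bound. ■

### Appendix C: Running Time in Theorem 1

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $M$. Apart from the three operations below, the proof uses polynomially many matrix operations.

*1) Partitions.* Exact minimization in Appendix A is unnecessary. Parts (a) and (b) hold for every feasible $X$. Part (c) is used only through (20), for the at most $nJ^2$ truncations in (22).

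Start each level from coordinate vectors and test those inequalities. Suppose one fails at level $j$ for $\psi$, scaled so that $\max\psi=1$. Then $\nu_i(\psi^2)>2\mathcal E(\psi)$ for some $i\ge j$. Apply (19) at level $i$.

The derivative of $\operatorname{tr}(MX_t)$ at zero is below $-\lambda_-$. On $[0,1]$, each entry of $X_t$ has second derivative at most 6 in absolute value, and $\sum_{y,z}|M_{yz}|\le2\operatorname{tr}M$. Thus $t=\lambda_-/(12\operatorname{tr}M)$ lowers the objective by at least $\lambda_-^2/(24\operatorname{tr}M)$. Each objective is nonnegative and starts at no more than $\operatorname{tr}M$. Recomputing the tests after each update, all of them pass after at most $24J(\operatorname{tr}M/\lambda_-)^2$ updates.

*2) Loads.* The quantities $s(q)$, $a_y$ and $b_y$ are sums of integrals of linear combinations of $u$, $1$ and $1/u$ over polynomially many explicit intervals. They can be evaluated in closed form.

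*3) Sampling.* Choose $q$, among all rounds, with probability proportional to $\mathcal E(q)+s(q)$, where $s=0$ on $\mathcal D_*$. A member of $\mathcal D_*$ is returned directly. Otherwise we must sample $\hat q$ with its law biased by energy.

The number $\mathsf n$ of points is Poisson with mean at most $2^{J+1}nKV_j$. Each point has entries at most $1/\rho$, where $\rho=KV_j/\mu(q)$. Hence $\mathcal E(\hat q)\le\mathsf n^2n\lambda_+/\rho^2$.

Draw $\mathsf n$ from its law biased by $\mathsf n^2$, which is a mixture of the Poisson law shifted by 1 and by 2. Draw the points independently, and accept with probability equal to $\mathcal E(\hat q)$ divided by this upper bound. Since $\mathbb E\,\mathcal E(\hat q)\ge\mathcal E(q)\ge\lambda_-\mu(q)^2$, the acceptance probability is at least $\lambda_-/(\lambda_+\operatorname{poly}(n))$.

The conclusions of Theorem 1 can be checked in polynomial time, and each attempt succeeds with probability at least $1/4$. ■
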